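\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On Parisi measures near the origin: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auffinger and Chen proved that, for an Ising mixed $p$-spin model with nonzero covariance function $\xi$ and no external field, the origin belongs to the support of the Parisi measure, and is followed by an explicit gap when $\xi''(0)<1$. We derive both statements from one exact identity, which gives the change in the Parisi functional when the order parameter is made constant on an initial interval. The proof starts from the definition of the functional. It needs no stochastic calculus, no first variation formula and no higher regularity of the Parisi PDE. A separate section gives self-contained proofs, along more familiar lines, of the other three main theorems of their paper.
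\end{abstract}

\section{Introduction and main results}

The mixed $p$-spin model is a mean field spin glass whose limiting free energy is found by minimizing a functional over probability measures on $[0,1]$. We refer to \cite{MPV,Tal11} for background. This paper is about the shape of the minimizer when there is no external field.

We begin with the model. Fix a sequence $(\beta_p)_{p\geq2}$, not identically zero, with $\sum_p2^p\beta_p^2<\infty$, and put
$$\xi(u)=\sum_{p\geq2}\beta_p^2u^p.$$
The Hamiltonian $H_N$ is the centered Gaussian process on $\{-1,+1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. The case $\xi(u)=\beta_2^2u^2$ is the Sherrington--Kirkpatrick (SK) model. Let $M[0,1]$ be the set of probability measures on $[0,1]$. The Parisi formula, proved by Talagrand \cite{Tal06} and Panchenko \cite{Pan14}, reads
$$\lim_{N\to\infty}\frac1N\log\sum_\sigma e^{H_N(\sigma)}=\log2+\min_{\mu\in M[0,1]}\Pa(\mu),$$
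where $\Pa$ is the functional defined in \eqref{eq:P} below. A minimizer $\mu_P$ is called a \emph{Parisi measure}. It is unique \cite{AC2}, although we use neither uniqueness nor the Parisi formula.

The physical picture \cite{MPV} is that the support of $\mu_P$ starts at the origin, contains an interval at low temperature, and ends with an atom. Auffinger and Chen \cite{AC} proved four theorems in this direction. Our main purpose is to give an elementary proof of the first, \cite[Theorem 1]{AC}.

\begin{theorem}\label{thm1}
Every Parisi measure $\mu_P$ has the following properties.
\begin{itemize}
\item[$(i)$] $0\in\supp\mu_P$.
\item[$(ii)$] If $t\in(0,1]$ and $\xi'(u)<u$ for all $u\in(0,t)$, then $\mu_P([0,t])=\mu_P(\{0\})$. In particular, this holds with $t=\hat q$ when $\xi''(0)<1$ and $\hat q\in(0,1]$ solves $\xi''(\hat q)=1$.
\end{itemize}
\end{theorem}

\begin{example}[pure $p$-spin model]
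If $\xi(u)=\beta_p^2u^p$ with $p\geq3$, then $\mu_P$ has an atom at $0$ and no other mass below $(p\beta_p^2)^{-1/(p-2)}$.
\end{example}

For even mixtures, part $(i)$ also appears in Chen \cite[Theorem 4]{Chen14}. The proof in \cite{AC} studies a function $\Gamma$, the mean square of the derivative of the Parisi PDE solution under a tilted Wiener measure. This function is strictly convex to the left of the support, which is incompatible with optimality. The shortest version we know is that of Pei \cite[Lemma 5.1]{Pei}; see also \cite[Section 1.1]{Lop}. Its last step takes a few lines, but it rests on three substantial inputs. These are the higher regularity of the PDE solution for an arbitrary measure \cite{AC,JT16}, the It\^o computation of $\Gamma'$ and $\Gamma''$ along the diffusion of \cite{AC2}, and the first variation of $\Pa$ \cite{Chen17,JT17}.

Our proof uses none of the three. We compare $\mu_P$ only with measures obtained by replacing its distribution function by a constant $m$ on an interval $[0,t)$. For these measures the change in $\Pa$ can be computed exactly, in terms of one-dimensional Gaussian integrals (Proposition \ref{prop2}). Part $(i)$ follows by taking $m=0$ and then $m$ small, and part $(ii)$ by taking $m=\mu_P([0,t])$. The only result about spin glasses that we quote is Guerra's Lipschitz bound \eqref{eq:lip}, which is already needed to define $\Pa$ on $M[0,1]$.

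We also prove the other three main theorems of \cite{AC}. The first of these concerns regularity.

\begin{theorem}\label{thm2}
Every Parisi measure $\mu_P$ has the following properties.
\begin{itemize}
\item[$(i)$] If $\supp\mu_P$ accumulates at $q$ from both sides, then $\mu_P(\{q\})=0$.
\item[$(ii)$] If $(a,b)\subset\supp\mu_P$, where $0\leq a<b\leq1$, then $u\mapsto\mu_P([0,u])$ is $C^\infty$ on $[a,b)$.
\end{itemize}
\end{theorem}

The next one excludes replica symmetry and one-step replica symmetry breaking at low temperature. Put $\kappa=\xi'(1)/\xi(1)\geq2$.

\begin{theorem}\label{thm3}
If $\xi(1)\geq2^{2\kappa+7}$, then $\supp\mu_P$ has at least three points.
\end{theorem}

The hypothesis of \cite[Theorem 3]{AC} includes $\xi(1)>\frac13\sqrt{\xi'(1)}\,2^{\kappa+5}$. This says $\xi(1)>\kappa4^{\kappa+5}/9$, so it implies ours. The last theorem is \cite[Theorem 4]{AC}, without the separate assumption on $\beta_2$ made there.

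\begin{theorem}\label{thm4}
If $\frac16\xi'''(1)+\frac23\sqrt{\xi''(1)}\leq1$, then the largest point of $\supp\mu_P$ is an atom.
\end{theorem}

For Theorems \ref{thm2} and \ref{thm4} we claim no new method. We follow \cite{AC}, in the diffusion language of \cite{AC2,JT17} and \cite[Section 2]{Lop}. Theorem \ref{thm3} ends with the same stability test as in \cite{AC}, but the required estimates come directly from the functional of a two-atom measure, without the Parisi formula or its differentiability. For the SK model, Lopatto \cite{Lop} has since established the full predicted picture.

Section \ref{sec2} defines the functional, and Section \ref{sec3} contains the identity and two estimates. Theorem \ref{thm1} is proved in Section \ref{sec4}. Section \ref{sec5} and the Appendix deal with the remaining theorems and play no part in that proof.

\section{The Parisi PDE and its first derivative}\label{sec2}

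For $\mu\in M[0,1]$ write $\alpha(u)=\alpha_\mu(u)=\mu([0,u])$, and let $d(\mu,\nu)=\int_0^1|\alpha_\mu-\alpha_\nu|\,du$. Let $M_d[0,1]$ consist of the finitely supported measures. Set $M(u)=B(\xi'(u))$, with $B$ a standard Brownian motion. Until Section \ref{sec5}, this is only a notation for Gaussian variables. The uniform norm is denoted by $\|\cdot\|$.

For $\mu\in M_d[0,1]$, define $\Phi_\mu$ on $\R\times[0,1]$ by $\Phi_\mu(x,1)=\log\cosh x$ and the rule
\begin{equation}\label{eq:CH}
\Phi_\mu(x,u)=\frac1m\log\e\exp m\Phi_\mu\big(x+M(t)-M(u),t\big)\quad\text{if $\alpha=m$ on $[u,t)$}.
\end{equation}
Here and below, $m^{-1}\log\e\exp mY$ means $\e Y$ when $m=0$. Differentiation under the expectation shows that each $\partial_x^j\Phi_\mu$ with $j\geq1$ is bounded and continuous. Between the atoms, $\Phi_\mu$ is smooth and solves the Parisi PDE
\begin{equation}\label{eq:PDE}
\partial_u\Phi_\mu+\frac{\xi''}2\big(\partial_x^2\Phi_\mu+\alpha\,(\partial_x\Phi_\mu)^2\big)=0.
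\end{equation}
Guerra \cite{Guerra} (see also \cite[Lemma 14]{JT16}) showed that
\begin{equation}\label{eq:lip}
\|\Phi_\mu-\Phi_\nu\|\leq\xi''(1)\,d(\mu,\nu).
\end{equation}
This defines $\Phi_\mu$ for all $\mu\in M[0,1]$ by continuity. The Parisi functional is
\begin{equation}\label{eq:P}
\Pa(\mu)=\Phi_\mu(0,0)-\frac12\int_0^1u\,\xi''(u)\alpha(u)\,du.
\end{equation}

To approximate $\mu$, we take a fine grid containing $0$ and $1$ and move the mass of each cell $(a,b]$ to $b$. This preserves $\alpha$ at the grid points. Putting $u$ and $t$ in the grid, we see that \eqref{eq:CH} holds for every $\mu\in M[0,1]$.

The following facts are well known; compare \cite[Lemmas 14 and 16]{JT16}. We give a direct proof.

\begin{proposition}\label{prop1}
$(i)$ If $\mu\in M_d[0,1]$ and $u\in[0,1]$, then $f=\Phi_\mu(\cdot,u)$ is even and
\begin{equation}\label{eq:f}
0\leq f''\leq1-(f')^2.
\end{equation}
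$(ii)$ For every $\mu\in M[0,1]$, the derivative $\partial_x\Phi_\mu$ exists, is continuous, is odd in $x$ and is bounded by $1$. It depends continuously on $\mu$ in the uniform norm.
\end{proposition}

\begin{proof}
The function $\log\cosh$ is even and satisfies \eqref{eq:f}. Suppose that $f$ has these properties and let $g(x)=m^{-1}\log\e e^{mf(x+Y)}$, with $Y$ centered Gaussian and $m\in[0,1]$. Then $g$ is even. If $\langle\cdot\rangle$ denotes the average over $x+Y$ with weight proportional to $e^{mf(x+Y)}$, then
$$g'=\langle f'\rangle,\qquad g''=\langle f''\rangle+m\big(\langle(f')^2\rangle-\langle f'\rangle^2\big).$$
Hence $g''\geq0$ and $g''+(g')^2\leq\langle f''+(f')^2\rangle\leq1$. This proves $(i)$.

For any $C^2$ function $g$ on $\R$ and $h>0$, Taylor's formula gives $\|g'\|\leq2\|g\|/h+h\|g''\|/2$. Optimizing over $h$ yields Landau's inequality for bounded $g$,
\begin{equation}\label{eq:landau}
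\|g'\|^2\leq4\|g\|\,\|g''\|.
\end{equation}
By \eqref{eq:lip} and \eqref{eq:f}, it follows that $\|\partial_x\Phi_\mu-\partial_x\Phi_\nu\|^2\leq4\xi''(1)d(\mu,\nu)$ on $M_d[0,1]$. Thus the first derivatives converge uniformly along any approximating sequence, and $(ii)$ follows.
\end{proof}

\section{The Parisi functional on an initial interval}\label{sec3}

For $\mu\in M[0,1]$ and $m,u\in[0,1]$, define
$$\gamma_\mu(m,u)=\frac{\e\,(\partial_x\Phi_\mu(M(u),u))^2\exp m\Phi_\mu(M(u),u)}{\e\exp m\Phi_\mu(M(u),u)}\in[0,1].$$
By Proposition \ref{prop1} and dominated convergence, this is continuous in $(m,u)$ and in $\mu$. Our main tool is the following identity. It may be viewed as an integrated form of Talagrand's computation of the derivative of $\Pa$ in the position of an atom \cite{Tal06}.

\begin{proposition}\label{prop2}
Let $\mu\in M[0,1]$, $t\in(0,1]$ and $0\leq m\leq\alpha(t)$. Let $\nu$ be the measure whose distribution function equals $m$ on $[0,t)$ and $\alpha$ on $[t,1]$. Then
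\begin{equation}\label{eq:id}
\Pa(\nu)-\Pa(\mu)=\frac12\int_0^t\xi''(u)\big(m-\alpha(u)\big)\big(\gamma_\mu(m,u)-u\big)\,du.
\end{equation}
\end{proposition}

\begin{proof}
By approximation on grids containing $t$, we may assume $\mu\in M_d[0,1]$. Write $\Phi=\Phi_\mu$ and consider the continuous function
$$\psi(u)=\frac1m\log\e\exp m\Phi(M(u),u).$$
Clearly $\psi(0)=\Phi_\mu(0,0)$. Since $\Phi_\nu(\cdot,t)=\Phi(\cdot,t)$, rule \eqref{eq:CH} gives $\psi(t)=\Phi_\nu(0,0)$. Let $\langle\cdot\rangle$ be the average over $M(u)$ with weight proportional to $\exp m\Phi(M(u),u)$. Between the atoms, Gaussian integration by parts and \eqref{eq:PDE} give
$$\psi'(u)=\Big\langle\partial_u\Phi+\frac{\xi''(u)}2\big(\partial_x^2\Phi+m(\partial_x\Phi)^2\big)\Big\rangle=\frac{\xi''(u)}2\big(m-\alpha(u)\big)\gamma_\mu(m,u).$$
Integrating over $[0,t]$ and using \eqref{eq:P}, we obtain \eqref{eq:id}.
\end{proof}

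To use the identity we need the sign of $\gamma_\mu(m,u)-u$. The next two lemmas supply it, one for each part of Theorem \ref{thm1}. The first replaces the convexity of $\Gamma$ in \cite{AC} by the classical Hermite expansion.

\begin{lemma}\label{lem1}
Let $q\in(0,1]$. If $\mu([0,q))=0$ and $\gamma_\mu(0,q)\leq q$, then $\gamma_\mu(0,u)<u$ for all $u\in(0,q)$.
\end{lemma}

\begin{proof}
The function $g(z)=\partial_x\Phi_\mu(\sqrt{\xi'(q)}\,z,q)$ is odd and bounded. Expand it as $\sum_{n\geq1}a_nh_n$ in the orthonormal Hermite polynomials of the standard Gaussian measure. Put $\rho=\xi'(u)/\xi'(q)$. Since $\xi'$ is convex and vanishes at $0$, we have $0<\rho\leq u/q<1$. By \eqref{eq:CH} with $m=0$ and Mehler's formula,
$$\partial_x\Phi_\mu(\sqrt{\xi'(u)}\,z,u)=\e\,g\big(\sqrt\rho\,z+\sqrt{1-\rho}\,Z\big)=\sum_{n\geq1}a_n\rho^{n/2}h_n(z),$$
where $Z$ is standard Gaussian. Therefore
$$\gamma_\mu(0,u)=\sum_{n\geq1}a_n^2\rho^n\leq\rho\sum_{n\geq1}a_n^2=\rho\,\gamma_\mu(0,q)\leq u.$$
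The first inequality is strict unless $g$ is linear. In that case $g=0$, because $g$ is bounded, and the second inequality is strict.
\end{proof}

\begin{lemma}\label{lem2}
For all $\mu\in M[0,1]$ and $m,u\in[0,1]$, we have $\gamma_\mu(m,u)\leq\xi'(u)$.
\end{lemma}

\begin{proof}
By continuity we may assume $\mu\in M_d[0,1]$. Let $f=\Phi_\mu(\cdot,u)$ and $Y=M(u)$. Since $f'(0)=0$ and $0\leq f''\leq1$, we have $f'(x)^2\leq xf'(x)$. Gaussian integration by parts and \eqref{eq:f} now give
\begin{align*}
\e f'(Y)^2e^{mf(Y)}&\leq\e\,Yf'(Y)e^{mf(Y)}\\
&=\xi'(u)\,\e\big(f''(Y)+mf'(Y)^2\big)e^{mf(Y)}\leq\xi'(u)\,\e e^{mf(Y)}.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec4}

\begin{proof}
Take $\mu=\mu_P$ and write $\gamma=\gamma_\mu$. By minimality, the right side of \eqref{eq:id} is nonnegative whenever $0\leq m\leq\alpha(t)$. Note that $\xi''>0$ on $(0,1]$.

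For $(i)$, suppose that $q=\min\supp\mu>0$. Then $\alpha=0$ on $[0,q)$ and $\alpha>0$ on $(q,1]$. We first claim that $\gamma(0,q)\leq q$. Otherwise $q<1$, and $\gamma(0,u)>u$ on $[q,t]$ for some $t\in(q,1]$. With this $t$ and $m=0$, the right side of \eqref{eq:id} is negative, which is impossible.

Next, for $m\in(0,1)$ let $t_m=\min\{u:\alpha(u)\geq m\}$. Then $t_m\downarrow q$ as $m\downarrow0$, and $0\leq m-\alpha\leq m$ on $[q,t_m)$. Applying \eqref{eq:id} with $t=t_m$ and dividing by $m/2$, we get
$$0\leq\int_0^q\xi''(u)\big(\gamma(m,u)-u\big)\,du+\xi''(1)(t_m-q).$$
As $m\downarrow0$, the right side tends to $\int_0^q\xi''(u)(\gamma(0,u)-u)\,du$. This is negative by Lemma \ref{lem1}, a contradiction.

For $(ii)$, apply \eqref{eq:id} with $m=\alpha(t)$. On $(0,t)$ we have $m-\alpha\geq0$, while $\gamma(m,u)\leq\xi'(u)<u$ by Lemma \ref{lem2}. The integral can be nonnegative only if $\alpha=m$ almost everywhere on $(0,t)$. By right continuity, $\alpha(0)=\alpha(t)$, as required. Finally, if $\xi''(0)<1=\xi''(\hat q)$, then $\xi''\leq1$ on $[0,\hat q]$ with strict inequality near $0$. Hence $\xi'(u)<u$ on $(0,\hat q)$, and we may take $t=\hat q$.
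\end{proof}

\section{Proofs of Theorems \ref{thm2}, \ref{thm3} and \ref{thm4}}\label{sec5}

These theorems concern arbitrary points of the support, and for them we use the diffusion of \cite{AC2},
\begin{equation}\label{eq:SDE}
dX(u)=\xi''(u)\alpha(u)\,\partial_x\Phi_\mu(X(u),u)\,du+dM(u),\qquad X(0)=0.
\end{equation}
By Proposition \ref{prop1} the drift is bounded and Lipschitz in $x$, so there is a unique solution $X=X_\mu$. Put $V_j(u)=\partial_x^j\Phi_\mu(X(u),u)$. By a \emph{moment} we mean a function $u\mapsto\e Q(V_1(u),\ldots,V_k(u))$ with $Q$ a polynomial. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop3}
Let $\mu,\nu\in M[0,1]$.
\begin{itemize}
\item[$(i)$] For $j\geq1$, the derivative $\partial_x^j\Phi_\mu$ exists, is bounded and continuous, and depends continuously on $\mu$ in the uniform norm. Also $0\leq\partial_x^2\Phi_\mu\leq1$.
\item[$(ii)$] Every moment $F$ is continuous and satisfies $F(t)=F(0)+\int_0^t\xi''(F_0+\alpha F_1)\,du$ for some moments $F_0,F_1$. For $F=\e V_1^2$ the integrand is $\xi''\e V_2^2$, and for $F=\e V_2^2$ it is $\xi''(\e V_3^2-2\alpha\e V_2^3)$.
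\item[$(iii)$] The difference $w=\Phi_\nu-\Phi_\mu$ satisfies
$$w(0,0)=\frac12\,\e\int_0^1\xi''\Big((\alpha_\nu-\alpha_\mu)(\partial_x\Phi_\nu)^2+\alpha_\mu(\partial_xw)^2\Big)(X_\mu(u),u)\,du.$$
\end{itemize}
\end{proposition}

In the rest of this section $\mu=\mu_P$ and $\Gamma=\e V_1^2$, so that $\Gamma'=\xi''\e V_2^2$. We first derive the optimality conditions, as in \cite{Chen17,JT17}.

\begin{lemma}\label{lem3}
Every positive $q\in\supp\mu$ satisfies $q<1$, $\Gamma(q)=q$ and $\Gamma'(q)\leq1$.
\end{lemma}

\begin{proof}
Let $G(t)=\frac12\int_t^1\xi''(u)(\Gamma(u)-u)\,du$ and $\nu=(1-\varepsilon)\mu+\varepsilon\delta_t$. As $\varepsilon\downarrow0$, we have $\|w\|=O(\varepsilon)$ and $\|\partial_x^2w\|\to0$, so $\|\partial_xw\|^2=o(\varepsilon)$ by \eqref{eq:landau}. Proposition \ref{prop3}$(iii)$ and Fubini's theorem give
$$0\leq\Pa(\nu)-\Pa(\mu)=\varepsilon\Big(G(t)-\int G\,d\mu\Big)+o(\varepsilon).$$
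Since $t\in[0,1]$ is arbitrary, every point of $\supp\mu$ minimizes the $C^2$ function $G$. As $\Gamma(1)=\e\tanh^2X(1)<1$, we have $G'(1)>0$, so $q<1$. Thus $G'(q)=0$ and $G''(q)\geq0$, which give the other two claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Suppose that $\supp\mu$ accumulates at $q$ from the right. By Lemma \ref{lem3} and Rolle's theorem, $\Gamma'=1$ along a sequence strictly decreasing to $q$. Hence $\Gamma'(q)=1$ and the right derivative of $\Gamma'$ at $q$, which exists by Proposition \ref{prop3}$(ii)$, is zero. In other words, at $q$,
\begin{equation}\label{eq:marg}
\xi''\,\e V_2^2=1,\qquad\alpha=\frac{\xi'''\,\e V_2^2+(\xi'')^2\,\e V_3^2}{2(\xi'')^2\,\e V_2^3}.
\end{equation}
The denominator is positive by the first equation, since $V_2\geq0$. If the support accumulates at $q$ from the left, the same holds with $\alpha(q-)$ in place of $\alpha(q)$. This proves $(i)$.

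In case $(ii)$, equation \eqref{eq:marg} holds throughout $[a,b)$. If all moments are $C^k$ on $[a,b)$, then so is $\alpha$, and Proposition \ref{prop3}$(ii)$ shows that all moments are $C^{k+1}$ there. Induction from $k=0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
For $m\in(0,1)$ and $q\in[0,1]$, put $s=\xi'(q)$, $Y=M(q)$ and
$$\eta(q)=\int_0^q(1-u)\xi''(u)\,du,\qquad D=\log\e(2\cosh Y)^m-\frac{m^2s}2.$$
Then $\eta(1)=\xi(1)$. Also $0\leq D\leq\log2$, because $e^{my}\leq(2\cosh y)^m\leq e^{my}+e^{-my}$. From \eqref{eq:CH} and \eqref{eq:P},
\begin{equation}\label{eq:1RSB}
\log2+\Pa\big(m\delta_0+(1-m)\delta_q\big)=\frac Dm+\frac{\xi(1)-(1-m)\eta(q)}2.
\end{equation}
Suppose that $\supp\mu$ has at most two points. By Theorem \ref{thm1}, $\mu=m\delta_0+(1-m)\delta_q$ for some such pair $(m,q)$, where $q=0$ is allowed.

We first bound $s$ from below. At the pair $(1/4,1)$, expression \eqref{eq:1RSB} is at most $4\log2+\xi(1)/8\leq\xi(1)/4$. Minimality therefore gives
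$$s\geq\eta(q)\geq\xi(1)/2\geq4^{\kappa+3}.$$
In particular $q>0$.

Next we bound $m^2s$ from above. Let $\langle\cdot\rangle$ be the average with weight proportional to $\cosh^mY$. Since $\log(2\cosh y)\geq y\tanh y$, integration by parts gives
$$\partial_mD\geq\langle Y\tanh Y\rangle-ms=s(1-m)\langle1-\tanh^2Y\rangle\geq0.$$
The derivative of \eqref{eq:1RSB} in $m$ vanishes, so $m^2\eta(q)/2=D-m\,\partial_mD\leq\log2$. The ratio $\eta(q)/\xi'(q)$ is the average of $1-u$ over $[0,q]$ with weight $\xi''$. It decreases in $q$ and so is at least $1/\kappa$. Thus $m^2s/2\leq\kappa\log2$ and $\e\cosh^mY\leq e^{D+m^2s/2}\leq2^{\kappa+1}$.

Finally, $\Phi_\mu(\cdot,q)$ equals $\log\cosh$ up to a constant. By \eqref{eq:PDE}, the process $\exp m(\Phi_\mu(M(u),u)-\Phi_\mu(0,0))$, $u\leq q$, is the exponential martingale of $m\int\partial_x\Phi_\mu\,dM$. Girsanov's theorem shows that $X(q)$ has the law of $Y$ under $\langle\cdot\rangle$. Using $\xi''(q)\geq s$ and $\cosh^{m-4}y\geq e^{-2y^2}$, we obtain
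$$\Gamma'(q)=\xi''(q)\frac{\e\cosh^{m-4}Y}{\e\cosh^mY}\geq\frac{s}{2^{\kappa+1}\sqrt{1+4s}}\geq\frac{\sqrt s}{3\cdot2^{\kappa+1}}\geq\frac43.$$
This contradicts Lemma \ref{lem3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
Suppose that $q=\max\supp\mu$ is not an atom. Then $q>0$, the support accumulates at $q$ from the left, and $\alpha(q-)=1$. By \eqref{eq:CH}, $\Phi_\mu(\cdot,q)$ equals $\log\cosh$ up to a constant. Hence, at $q$, we have $V_2=\cosh^{-2}X(q)$ and $V_3^2=4V_2^2-4V_2^3$. With $c=\xi''(q)$, the left-sided form of \eqref{eq:marg} becomes
$$c\,\e V_2^2=1,\qquad6c^2\,\e V_2^3=\frac{\xi'''(q)}c+4c.$$
In particular $c\geq1$. Since $X(q)-M(q)$ is bounded, $X(q)$ is unbounded and $V_2$ is not constant. Jensen's inequality is therefore strict, and $\e V_2^3>c^{-3/2}$. It follows that
$$1<\frac{\xi'''(q)}{6c^{3/2}}+\frac23\sqrt c\leq\frac{\xi'''(1)}6+\frac23\sqrt{\xi''(1)},$$
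contrary to the hypothesis.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop3}]
First let $\mu,\nu\in M_d[0,1]$. Differentiating \eqref{eq:PDE} $j\geq1$ times in $x$ and applying It\^o's formula between the atoms gives
\begin{equation}\label{eq:ito}
dV_j=V_{j+1}\,dM-\xi''\alpha R_j\,du,\qquad R_j=\frac12\sum_{i=1}^{j-1}\binom jiV_{i+1}V_{j-i+1}.
\end{equation}
Here $R_1=0$ and $R_2=V_2^2$. It\^o's formula for a polynomial in the $V_j$ now yields $(ii)$. Subtracting the PDEs for $\nu$ and $\mu$ gives
$$\partial_uw+\frac{\xi''}2\partial_x^2w+\xi''\alpha_\mu\,\partial_x\Phi_\mu\,\partial_xw=-\frac{\xi''}2\Big((\alpha_\nu-\alpha_\mu)(\partial_x\Phi_\nu)^2+\alpha_\mu(\partial_xw)^2\Big).$$
Since $w(\cdot,1)=0$, It\^o's formula for $w(X_\mu(u),u)$ yields $(iii)$.

We next bound $N_j(u)=\sup_x|\partial_x^j\Phi_\mu(x,u)|$ uniformly over $u$ and $\mu\in M_d[0,1]$, by induction on $j$. For $j=1,2$ this is \eqref{eq:f}. For $j\geq3$, the term $R_j$ equals $jV_2V_j$ plus a polynomial in $V_3,\ldots,V_{j-1}$. Equation \eqref{eq:ito} also holds for the diffusion started from any point $x$ at time $u$. Taking expectations, we find
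$$N_j(u)\leq N_j(1)+C_j\int_u^1(1+N_j(r))\,dr,$$
where $C_j$ depends only on $j$ and $\xi$. Gronwall's inequality gives the bound.

Starting from \eqref{eq:lip} and using \eqref{eq:landau} repeatedly, we see that each map $\mu\mapsto\partial_x^j\Phi_\mu$ is uniformly continuous on $M_d[0,1]$ in the uniform norm. This proves $(i)$ for all $\mu$. Finally, Gronwall's inequality applied to \eqref{eq:SDE} gives the pathwise estimate
$$\|X_\mu-X_\nu\|\leq C\big(d(\mu,\nu)+\|\partial_x\Phi_\mu-\partial_x\Phi_\nu\|\big)$$
for all $\mu,\nu\in M[0,1]$, with $C$ depending only on $\xi$. Thus $(ii)$ and $(iii)$ extend to $M[0,1]$ by bounded convergence.
\end{proof}

\end{document}
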